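# Can More Clients Replace More Data per Client? An Exponential Generalization Gap for FedAvg on Deep Diagonal Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

By comparing PAC-Bayesian upper bounds, Chen et al. (2026) argue that federated learning generalizes worse than centralized learning, that more rounds cannot close the gap, and that enlarging clients is more efficient than adding clients. We show that these effects can be exponentially large in the true test error, even with identically distributed clients and noiseless labels.

Our example is isotropic sparse regression in dimension $d$, learned by gradient flow on a diagonal linear network of depth at least three, from a polynomially small initialization. Centralized training needs $O(\log d)$ samples. With long local training, FedAvg on $n$ clients of $m$ samples always fits the data. Yet, up to constants, it generalizes if and only if $m\gtrsim\log d$ or $nm\gtrsim d$. Below these thresholds, the first average enters a convex set of bad models that no further averaging or gradient flow can leave, even on the pooled data.

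On a multiscale variant with $m\lesssim\log d$, every initialization scale and every fixed local training time requires polynomially many samples or rounds. At depth two, polylogarithmically many samples suffice for bounded features and targets, given a suitable initialization and enough rounds.

## 1 INTRODUCTION

In Federated Learning (FL), clients train on their own data and a server combines the results, usually by parameter averaging (FedAvg; McMahan et al., 2017). The resulting models often test worse than models trained on the pooled data. The usual explanations are that clients have different distributions or that optimization stopped too early.

Chen et al. (2026) study this gap under equal resources. They conclude that it grows with model size, survives additional rounds, and closes only when data are added. They also compare adding clients with adding samples to each client. Their rates for these two routes are $(\gamma d+2)\log n/n$ and $(d+2)\log m/m$, which differ by at most the constant $\gamma>1$. However, their gap is a difference of two upper bounds, derived near a single minimum. It does not give a lower bound on the test error of any model.

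This leads to our question: ***if clients are identically distributed and FedAvg fits the training data perfectly, how large can the true gap be, and how many clients does it take to close it?***

We answer it for diagonal linear networks, a standard model of feature learning. Our contributions are as follows.

1. **An exponential gap without heterogeneity.** At depth at least three, with small initialization, long local training and $m\lesssim\log d$, FedAvg needs $\Omega(d)$ samples for any number of rounds. Centralized training needs $O(\log d)$ (Theorems 2 and 3).
2. **Irreversibility.** One long round suffices. It puts the model in a convex set that is invariant under all later gradient flows. The gap also persists for small finite step sizes (Corollary 4).
3. **The price of closing the gap.** The thresholds in $m$ and $nm$ are tight up to constants (Theorem 5). Enlarging clients can therefore be exponentially cheaper than adding them.
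4. **The roles of tuning and depth.** On a multiscale variant, no initialization scale and fixed local time avoids the gap within $d$ rounds (Theorem 6). Depth three is the first depth at which a polynomial gap can survive every initialization on bounded problems (Proposition 7). A different averaging rule removes the gap in the limit (Proposition 8).

## 2 RELATED WORKS

### 2.1 Lower Bounds for Federated Learning

Arjevani and Shamir (2015) and Glasgow et al. (2022) bound the optimization error after a limited number of rounds. Charles and Konečný (2020) show that local updates can shift the point to which FedAvg converges. These obstructions concern the objective being optimized. In our example, that objective is driven to zero.

For randomly split data, Shamir et al. (2014) show that one-shot averaging can be no better than a single machine. Theorem 3 has a similar message, but holds for every number of rounds and survives centralized retraining.

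### 2.2 Comparisons of Federated and Centralized Neural Networks

In the infinite-width kernel regime, FedAvg generalizes like centralized training (Jian and Liu, 2025). The closest feature-learning analysis is by Jhunjhunwala et al. (2025). Their test-error upper bound for two-layer CNNs deteriorates when label heterogeneity is combined with many local steps. For an IID split, local steps change its exponent by only a constant factor. Yan et al. (2022) observe empirically that damage in early rounds can be permanent.

We know of no earlier exponential sample-size separation between centralized training and an interpolating FedAvg with IID clients.

### 2.3 Implicit Bias of Diagonal Networks

We use the mirror-flow description of diagonal networks and its variational characterization (Woodworth et al., 2020). Centralized sparse recovery by these networks is known (Vaškevičius et al., 2019; Li et al., 2021), and we prove Theorem 2 only to have a self-contained baseline. Xu et al. (2024) show that visiting heterogeneous environments sequentially can suppress spurious features.

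Yuan et al. (2021) observed that averaging destroys the sparsity produced by explicit regularization, and proposed averaging dual variables. Proposition 8 applies their remedy. Our main new tool is the convex invariant set of Lemma 11.

## 3 PRELIMINARIES

### 3.1 Diagonal Linear Networks

A depth-$L$ diagonal network predicts $\langle w,x\rangle$, where $w=(\theta^+)^L-(\theta^-)^L$ coordinatewise. Every coordinate of $\theta=(\theta^+,\theta^-)$ starts at $\alpha>0$. Up to a rescaling of time, this also describes $L$ separate diagonal layers with equal initialization, since training and averaging keep the layers equal.

The test risk is $\mathcal R=\mathbb E(y-\langle w,x\rangle)^2$. The empirical risk is $\hat{\mathcal R}_B$ on a sample set $B$, and $\hat{\mathcal R}$ on all samples. *Training on $B$* means running
$$\dot\theta=-\tfrac1{2L}\nabla\hat{\mathcal R}_B(\theta).\tag{1}$$

Unless stated otherwise, $L\ge3$ is fixed, and we write
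$$\kappa=L-2,\qquad H=\alpha^{-\kappa}.$$
The quantity $H$ is the time scale on which weights leave their initialization. The constants $c,C>0$ depend only on $L$, and $d$ is sufficiently large in terms of $L$.

### 3.2 A Sampling Lemma

**Lemma 1** (Haussler and Welzl, 1987; Blumer et al., 1989). *Consider a family of subsets of a finite probability space with VC dimension at most $V$, and let $q,\delta\in(0,1/2)$. With probability at least $1-\delta$, an IID sample of size at least $Cq^{-1}(V\log(1/q)+\log(1/\delta))$ meets every member of probability at least $q$.*

## 4 THEORETICAL ANALYSIS

All proofs are in Appendix A.

### 4.1 Problem Setup

The distribution $\mathcal P_d$ has independent features $x_0,\dots,x_d$. The feature $x_0$ is a uniform sign, and $y=x_0$. Every other feature takes the values $-\sqrt2,0,\sqrt2$ with probabilities $\frac14,\frac12,\frac14$. The features have identity covariance, so
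$$\mathcal R=\|w-e_0\|_2^2 .$$
The zero predictor has risk $1$.

Each of $n$ clients draws $m$ independent samples from $\mathcal P_d$, and $N=nm$. In a round of FedAvg, every client runs (1) on its samples for time $\tau$, starting from the global model. The server then takes the arithmetic mean of the parameters. We write $\theta^T$ for the global model after $T$ rounds.

Centralized training uses the same network, initialization and samples. It runs for time $T\tau$, so both methods process each sample for the same total time.

### 4.2 An Exponential Generalization Gap

**Theorem 2.** *Let $\alpha\le1/d$ and $N\ge C\log d$. With probability at least $1-1/d$, centralized training has $\mathcal R\le C\alpha$ at every time $t\ge3H$.*

**Theorem 3.** *Suppose that*
$$4^m\le\frac d{\log^4d},\qquad nm\le cd,\qquad \alpha\le\frac1{n^2d},\qquad \tau\ge Cm^3H .$$
*With probability at least $1-2/d$, the following hold.*

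*(a) $\hat{\mathcal R}(\theta^T)\to0$, but $\mathcal R(\theta^T)\ge1-1/d$ for every $T$.*

*(b) The same lower bound holds for every model obtained from $\theta^1$ by finitely many of these operations:*

- *gradient flow on any smooth function of the $N$ training predictions, optionally with a quadratic proximal term centered at a model already obtained;*
- *convex combination of models already obtained.*

Part (b) allows the first round to be followed by shorter rounds, client sampling, gossip averaging, FedProx (Li et al., 2020), or centralized training on all the data.

The proof rests on a conservation law of gradient flow. Finite steps break this law, but the accumulated error stays bounded.

**Corollary 4.** *In the setting of Theorem 3, replace each local flow by $\lceil\tau/\eta\rceil$ Euler steps of size $\eta$. There is $\eta_0=\eta_0(L,d,n,m,\alpha,\tau)>0$, independent of $T$, such that part (a) holds for all $\eta\le\eta_0$.*

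**Remark 1.** The mechanism has three steps.

- Each client finds irrelevant features that equal $\sqrt2\,y$ on its few samples. These grow faster than $x_0$ and fit the local data first.
- Averaging divides their parameters by at most $n$, which leaves them far above the initialization. Together, the features found by all clients can fit all the data.
- This places the average in a convex invariant set on which the weight of $x_0$ stays tiny.

For $n\ge2$, no client's own model lies in this set. It is the averaging step that enters it.

### 4.3 What Closes the Gap

**Theorem 5.** *Let $\alpha\le1/d$. In each of the following cases, $\limsup_T\mathcal R(\theta^T)\le C\alpha$ with probability at least $1-1/d$:*

*(i) $m\ge C\log d$ and $\tau\ge3H$;*

*(ii) $nm\ge4d$;*

*(iii) $\tau\le cH$ and $nm\ge C\log d$.*

Thus the conditions on $m$ and $nm$ in Theorem 3 are tight up to constants. The condition on $\tau$ is tight up to a factor $O(m^3)$.

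**Remark 2.** Fix $\alpha=d^{-3}$ and $\tau=CH\log^3d$. Up to constants, FedAvg then generalizes only when one client could learn alone, or when there are enough samples to determine $w$ by linear algebra.

Start with $\Theta(\log d)$ clients holding one sample each, enough for centralized training to succeed. The four resources considered by Chen et al. (2026) act as follows.

- **Rounds.** No number of rounds closes the gap.
- **Samples per client.** Enlarging the clients closes it with $O(\log^2d)$ samples in total.
- **Clients.** Adding clients closes it only after $\Theta(d)$ samples.
- **Model size.** The required number of clients grows linearly in the number of parameters, while the centralized requirement grows logarithmically.

Their ordering of the two data strategies is therefore correct here, but the difference is exponential.

### 4.4 Tuning Does Not Remove the Gap

One might respond to Theorem 3 by changing $\alpha$ or $\tau$. A problem with several scales prevents this.

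Let $d_1=\lfloor d^{1/(7L)}\rfloor$ and $\varepsilon\in(0,1]$. The distribution $\mathcal Q_\varepsilon$ has three disjoint blocks of features. Each sample chooses one block uniformly and is zero on the others.

- In block 1 it follows $\mathcal P_{d_1}$.
- In block 2 it follows $\mathcal P_d$.
- In block 3 its label is a uniform sign and its only feature is $\varepsilon y$.

The target has three nonzero weights, namely $1$, $1$ and $1/\varepsilon$.

**Theorem 6.** *Let all samples be IID from $\mathcal Q_\varepsilon$.*

*(a) If $\alpha\le1/d$ and $N\ge C\log d$, then with probability at least $1-1/d$, centralized training has $\mathcal R\le C\alpha$ at all sufficiently large times.*

*(b) If $4^m\le d_1/\log^4d_1$ and $nm\le cd_1$, then with probability at least $1-3/d_1$, FedAvg has $\mathcal R(\theta^T)\ge0.3$ simultaneously for all $\alpha,\tau>0$ and $T$ such that*
$$\tau\ge Cm^4H\qquad\text{or}\qquad T\le c/(\varepsilon m^4).$$

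**Remark 3.** For $\varepsilon=1$, the features and target are bounded, and long local training fails for every initialization scale and every $T$. For $\varepsilon=d^{-2}$, every pair $(\alpha,\tau)$ fails for all $T\le d$, even if it is chosen after seeing the data. Block 3 serves only to make short rounds slow.

### 4.5 Depth and the Averaging Rule

The bounded example has no analogue at depth two.

**Proposition 7.** *Let $L=2$ and $\alpha=(2d)^{-1/2}$. Draw $N$ IID samples from any distribution with $x\in\mathbb R^d$, $\|x\|_\infty\le2$, $y=\langle w^*,x\rangle$ and $\|w^*\|_1\le3$. With probability at least $1-1/d$, for every partition among clients and every $\tau>0$,*
$$\limsup_T\mathcal R(\theta^T)\le C\log^{5/2}(d)/\sqrt N .$$

At larger depths, the limiting gap can be removed without additional data.

**Proposition 8.** *Let $L\ge3$, and let the server average $\theta^{-\kappa}$ coordinatewise instead of $\theta$. For every dataset that a linear predictor fits exactly, every partition and all $\alpha,\tau>0$, the iterates converge to the limit of centralized training.*

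For $L=3$, this rule is the harmonic mean.

## 5 CONCLUSION

On deep diagonal networks with long local training, FedAvg can need exponentially more data than centralized training, although its clients are IID and it fits every sample. The first average causes the damage, and further training does not undo it. Enlarging clients repairs it exponentially more cheaply than adding them.

These are worst-case results about parameter averaging in one architecture, with equal initial weights. They do not cover weight decay, momentum or control variates. Whether similar convex invariant sets arise in fully connected networks remains open.

## References

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 1989.

Z. Charles and J. Konečný. On the outsized importance of learning rates in local update methods. arXiv:2007.00878, 2020.

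X. Chen, S. Wang, N. Yang, and D. Yuan. When can federated learning match centralized learning? A PAC-Bayesian generalization gap analysis. *AISTATS*, 2026.

M. Glasgow, H. Yuan, and T. Ma. Sharp bounds for federated averaging (local SGD) and continuous perspective. *AISTATS*, 2022.

D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 1987.

D. Jhunjhunwala, P. Sharma, Z. Xu, and G. Joshi. Initialization matters: Unraveling the impact of pre-training on federated learning. arXiv:2502.08024, 2025.

L. Jian and D. Liu. Widening the network mitigates the impact of data heterogeneity on FedAvg. arXiv:2508.12576, 2025.

J. Li, T. Nguyen, C. Hegde, and R. Wong. Implicit sparse regularization: The impact of depth and early stopping. *NeurIPS*, 2021.

T. Li, A. Sahu, M. Zaheer, M. Sanjabi, A. Talwalkar, and V. Smith. Federated optimization in heterogeneous networks. *MLSys*, 2020.

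B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

M. Naszódi. Approximating a convex body by a polytope using the epsilon-net theorem. *Discrete & Computational Geometry*, 2019.

O. Shamir, N. Srebro, and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.

T. Vaškevičius, V. Kanade, and P. Rebeschini. Implicit regularization for optimal sparse recovery. *NeurIPS*, 2019.

B. Woodworth, S. Gunasekar, J. Lee, E. Moroshko, P. Savarese, I. Golan, D. Soudry, and N. Srebro. Kernel and rich regimes in overparametrized models. *COLT*, 2020.

Y. Xu, Y. Gu, and C. Fang. The implicit bias of heterogeneity towards invariance: A study of multi-environment matrix sensing. *NeurIPS*, 2024.

G. Yan, H. Wang, and J. Li. Seizing critical learning periods in federated learning. *AAAI*, 2022.

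H. Yuan, M. Zaheer, and S. Reddi. Federated composite optimization. *ICML*, 2021.

# Supplementary Materials

## A Full Proofs

Let $D$ be the number of parameters, so that $D=2d+2$ for $\mathcal P_d$. Each parameter $j$ has a column $z_j\in\mathbb R^N$, consisting of its feature's values on the samples, negated if the parameter belongs to $\theta^-$. Let $Z$ be the matrix of these columns. Put
$$v_j=\theta_j^L,\qquad h_j=\theta_j^{-\kappa},\qquad r=y-Zv,\qquad g_j=\frac1{|B|}\sum_{k\in B}r_kz_{kj}.$$
Then (1) reads
$$\dot\theta_j=\theta_j^{L-1}g_j,\qquad\text{equivalently}\qquad \dot h_j=-\kappa g_j,\tag{2}$$
and initially $h_j=H$.

For $\mathcal P_d$, we multiply each sample by its label, which leaves the loss unchanged. Then $y=z_0=\mathbf 1$, and $z_1,\dots,z_d$ have IID entries distributed as $x_1$. The remaining columns are the negatives of these $d+1$.

**Lemma 9.** *For any dataset and any $u\ge0$ with $Zu=y$, define*
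$$V_u=\tfrac12\|\theta\|^2+\tfrac1\kappa\textstyle\sum_ju_jh_j,\qquad \Delta_u=V_u-\inf V_u .$$
*The function $V_u$ is 1-strongly convex in $\theta$ and convex in $h$, and $\Delta_u\ge\frac12\|\theta-u^{1/L}\|^2$. Training on $B$ gives $\dot V_u=-\hat{\mathcal R}_B$. Under FedAvg, $V_u(\theta^T)$ is nonincreasing and $\hat{\mathcal R}(\theta^T)\to0$.*

*Proof.* The convexity claims and the lower bound on $\Delta_u$ follow by differentiating coordinatewise. By (2),
$$\dot V_u=\sum_j(v_j-u_j)g_j=-\hat{\mathcal R}_B.$$
By convexity, averaging does not raise $V_u$ above the mean of its local values. Hence all local and global parameters stay bounded. So does $g$, and by (2) the flows exist for all time and stay positive.

On this bounded set,
$$\tfrac{d}{dt}\hat{\mathcal R}_B=-2L\textstyle\sum_j\theta_j^{2L-2}g_j^2\ge-\Gamma\hat{\mathcal R}_B$$
for some $\Gamma$ independent of the round. Each round therefore lowers $V_u$ by at least $(1-e^{-\Gamma\tau})/\Gamma$ times the clients' mean initial loss. Since $V_u$ is bounded below, these losses are summable. ∎

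### A.1 Proof of Theorems 2 and 5

**Lemma 10.** *Let $\alpha\le1/d$ and $\tau\le cH$. Suppose every column $z_j$ with $j\ne0$ has mean at most $1/2$ over the pooled data. Then $\Delta_{e_0}(\theta^T)\le C\alpha$ whenever $T\tau\ge3H$.*

*Proof.* Define a reference trajectory by
$$\hat h'=-\kappa(1-\hat v),\qquad \hat v=\hat h^{-L/\kappa},\qquad \hat h(0)=H.$$
It decreases to $1$. Since $1-\hat v\ge1-1/\hat h$, the quantity $\hat h+\log(\hat h-1)$ has derivative at most $-1$. Hence $\hat h-1\le e^{-H}\le\alpha$ from time $3H$ onward.

Consider cumulative times $t\le4H$, for as long as every local model has $h_j\ge H/4$ for all $j\ne0$. These coordinates then satisfy $\theta_j\le4\alpha$. They contribute at most $\mu=\sqrt2D(4\alpha)^L$ to any prediction, and $\mu H\le C\alpha$.

On each client, $h_0$ follows the reference equation with a perturbation of size at most $\kappa\mu$. The right side of that equation decreases in $\hat h$, and an averaged parameter lies between the extreme local values. Thus $|h_0-\hat h|\le\kappa\mu t\le C\alpha$, which gives $|v_0-\hat v|\le C\alpha$.

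If $\bar z_{ij}$ is the mean of column $j$ on client $i$, it follows that
$$g_j=\bar z_{ij}(1-\hat v)+O(\alpha),\qquad |g_j|\le2 .$$
So for $j\neq0$, one round lowers the arithmetic mean $\bar h_j$ of the local values by at most half the decrease of $\hat h$, plus $C\alpha\tau$.

At the end of a round, write the local values as $\bar h_j(1+\xi_i)$. Here $\sum_i\xi_i=0$ and $|\xi_i|\le4\kappa\tau/\bar h_j\le1/2$. By Taylor's theorem, averaging $\theta_j$ produces
$$h_j=\bar h_j\Big(\tfrac1n\textstyle\sum_i(1+\xi_i)^{-1/\kappa}\Big)^{-\kappa}\ge\bar h_j-C\tau^2/H .$$
There are at most $4H/\tau$ averaging steps, and $h_j$ moves by at most $2\kappa\tau$ within a round. Every local model therefore satisfies
$$h_j\ge H/2-C\alpha H-C\tau\ge H/3 .$$
By continuity, the assumption $h_j\ge H/4$ persists until time $4H$.

The first round that ends at or after time $3H$ ends by time $4H$. At that point $|h_0-1|\le C\alpha$, so $\Delta_{e_0}\le C\alpha^2+8D\alpha^2\le C\alpha$. Lemma 9 preserves this bound afterward. ∎

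*Proof of Theorems 2 and 5.* If $\Delta_{e_0}\le C\alpha$, then $\|\theta-e_0\|^2\le C\alpha$ and so $\mathcal R\le C\alpha$. By Hoeffding's inequality, the hypothesis on column means fails for a set $B$ with probability at most $2de^{-|B|/16}$.

Lemma 10 now gives Theorem 5(iii). Applying it with one client and a value of $\tau$ dividing $3H$, and then using Lemma 9, gives Theorem 2.

For Theorem 5(ii), the features are independent and have atoms of mass at most $1/2$. A new sample therefore avoids any fixed proper subspace with probability at least $1/2$. The samples span $\mathbb R^{d+1}$ except with probability at most $\Pr(\mathrm{Bin}(4d,\frac12)\le d)\le e^{-d/2}$. When they span, $\hat{\mathcal R}\to0$ forces $w\to e_0$.

For Theorem 5(i), we may assume $n\le4d$ by (ii). A union bound shows that every client satisfies the hypothesis on column means. By the centralized case, each ends the first round with $\Delta_{e_0}\le C\alpha$. Convexity and Lemma 9 finish the proof. ∎

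### A.2 Proof of Theorem 3

We first construct the invariant set. We use the classical fact that, for weights $b_j\ge0$ not all zero, the power mean $(\sum_jb_jt_j^{-\kappa})^{-1/\kappa}$ is concave and nondecreasing on the positive orthant.

**Lemma 11.** *Let $u\ge0$ satisfy $u_0=0$ and $Zu=z_0$, and define*
$$\Phi=h_0-\textstyle\sum_ju_jh_j .$$
*For each $a>0$, the set $K_a=\{\Phi\ge a\}$ is convex and is preserved by the operations in Theorem 3(b).*

*Proof.* The inequality $\Phi\ge a$ is equivalent to
$$\theta_0\le\Big(a+\textstyle\sum_ju_j\theta_j^{-\kappa}\Big)^{-1/\kappa}.$$
The right side is concave, so $K_a$ is convex.

Under gradient flow on any function of $Zv$, we have $\dot h_j=\langle\lambda(t),z_j\rangle$ for a vector $\lambda(t)$ that does not depend on $j$. Hence $\dot\Phi=\langle\lambda,z_0-Zu\rangle=0$.

A proximal term adds a nonnegative multiple of $\theta'-\theta$ to the velocity, where $\theta'\in K_a$. If $\Phi(\theta)=a'\in(0,a]$, then the segment from $\theta$ to $\theta'$ lies in the convex set $K_{a'}$. Thus $\dot\Phi\ge0$ whenever $0<\Phi\le a$, and $\Phi$ cannot fall below $a$. ∎

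Next we determine what a client learns in the first round. Call a column *saturated on $B$* if all its entries on $B$ equal $\sqrt2$.

**Lemma 12.** *Let $1\le|B|\le m\le\log d$ and $\alpha\le1/d$. Suppose every vector in $\{\pm\sqrt2\}^B$ is the restriction of one of $z_1,\dots,z_d$. After training on $B$ from the initialization for time $t\ge Cm^3H$,*
$$h_0\ge H/4,\qquad \|\theta\|^2\le D^{\kappa/L},\qquad v_j\ge\tfrac1{2D}\ \text{ for every } j \text{ saturated on } B.$$

*Proof.* All saturated coordinates follow the same trajectory. For such a $j$ we have $g_0=g_j/\sqrt2$, so
$$H-h_0=(H-h_j)/\sqrt2<H/\sqrt2.$$
This gives $h_0\ge H/4$.

The loss is nonincreasing, and initially $V_{e_0}\le2H$. Lemma 9 therefore gives $\hat{\mathcal R}_B\le2H/t$. Hence
$$\rho:=\max_{k\in B}|r_k|\le\sqrt{2mH/t}\le1/(100m).$$
The predictions on $B$ lie in $[-1-\rho,1+\rho]^B$. By the hypothesis on sign patterns, some $u\ge0$ with $\|u\|_1=(1+\rho)/\sqrt2$ makes the same predictions on $B$.

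The function $\Psi(v)=\sum_j(Hv_j-\frac L2v_j^{2/L})$ is convex. By (2), at the current point,
$$\partial_j\Psi=H-h_j=\langle\lambda,z_j\rangle$$
for some $\lambda$ supported on $B$. Thus $\langle\nabla\Psi(v),u-v\rangle=0$, and $\Psi(v)\le\Psi(u)\le H\|u\|_1$.

Let $M=\|v\|_1$. Hölder's inequality gives $\|\theta\|^2\le D^{\kappa/L}M^{2/L}$. It follows that
$$M\le\frac{1+\rho}{\sqrt2}+\delta(1+M),\qquad \delta=\tfrac L2(D^{1/L}\alpha)^\kappa=O(d^{-2/3}).$$
So $M\le1$, which proves the bound on $\|\theta\|^2$, and $\sqrt2M\le1+\rho+3\delta$.

Every unsaturated column, including $z_0$, has mean at most $\sqrt2-0.4/m$ on $B$. Let $M'$ be the sum of $v_j$ over these columns. Averaging the predictions gives
$$1-\rho\le\sqrt2M-0.4M'/m .$$
Hence $M\ge0.7$ and $M'\le2.5m(2\rho+3\delta)\le0.1$. The saturated coordinates share the remaining weight equally, and that weight exceeds $1/2$. ∎

Finally, we show that the columns selected by the clients can jointly fit the data. The use of Lemma 1 to place a point in a random convex hull follows Naszódi (2019).

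**Lemma 13.** *If $4^m\le d/\log^4d$ and $N\le cd$, then with probability at least $1-2/d$:*

*(a) every client satisfies the sign-pattern hypothesis of Lemma 12;*

*(b) some $u\ge0$ with $Zu=\mathbf1$ and $\|u\|_1=n/\sqrt2$ is supported on those $j\in\{1,\dots,d\}$ that are saturated on at least one client.*

*Proof.* Part (a) fails with probability at most $n2^m(1-4^{-m})^d\le1/d$.

For (b), let $\zeta=z_1/\sqrt2$. Each entry of $\zeta$ is the mean of two independent uniform signs. Let $E_i$ be the event that $\zeta=\mathbf1$ on client $i$. These events are independent, each with probability $4^{-m}$. For a unit vector $\nu\in\mathbb R^N$, define
$$F_\nu=\{\langle\nu,\zeta-\mathbf1/n\rangle\ge0\}.$$

We claim that at least $\lceil n/(100m)\rceil$ clients satisfy $\Pr(F_\nu\mid E_i)\ge1/12$.

Let $\nu_i$ be the block of $\nu$ on client $i$. Put $\sigma_i=\langle\nu_i,\mathbf1\rangle$ and $\bar\sigma=\frac1n\sum_i\sigma_i$. Given $E_i$,
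$$\langle\nu,\zeta-\mathbf1/n\rangle=\sigma_i-\bar\sigma+Y_i,$$
where $Y_i$ is a Rademacher sum with variance $(1-\|\nu_i\|^2)/2$.

- If $n\le100m$, choose $i$ with $\sigma_i\ge\bar\sigma$. By symmetry, the conditional probability is at least $1/2$.
- If $n>100m$, at least half the clients have $\|\nu_i\|^2\le2/n$. For them, $|\sigma_i-\bar\sigma|\le(\sqrt2+1)\sqrt{m/n}\le1/4$ and $\mathbb EY_i^2\ge1/4$. Since $\mathbb EY_i^4\le3(\mathbb EY_i^2)^2$, the Paley–Zygmund inequality and symmetry give $\Pr(Y_i\ge1/4)\ge3/32$.

This proves the claim.

Choose $\ell=\min\{\lceil n/(100m)\rceil,\lceil4^m/12\rceil\}$ such clients. Bonferroni's inequality gives
$$\Pr\Big(F_\nu\cap\bigcup_iE_i\Big)\ge\frac{\ell4^{-m}}{12}-\binom\ell216^{-m}\ge\frac{\ell4^{-m}}{24}\ge q:=\frac1{2400}\min\Big\{1,\frac n{m4^m}\Big\}.$$

These events are halfspaces intersected with one fixed set, so their VC dimension is at most $N+1$. Apply Lemma 1 with failure probability $1/d$. If $n\ge m4^m$, it requires at most $C(N+\log d)$ columns. Otherwise it requires at most $C(m^3+m\log d)4^m=O(d/\log d)$ columns. In both cases $d$ columns suffice.

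Thus every closed halfspace with $\mathbf1/n$ on its boundary contains $z_j/\sqrt2$ for some saturated $j$. By the separation theorem, $\mathbf1/n$ is a convex combination of these vectors. Multiplying its coefficients by $n/\sqrt2$ gives $u$. ∎

*Proof of Theorem 3.* Take $u$ from Lemma 13. By Lemma 12, every client ends the first round with $h_0\ge H/4$, so the same holds for $\theta^1$.

Each $j$ in the support of $u$ is saturated on some client, and all parameters are positive. Hence $\theta^1_j\ge(2D)^{-1/L}/n$, and at $\theta^1$,
$$\frac1H\sum_ju_jh_j\le n\big(n\alpha(2D)^{1/L}\big)^\kappa\le\frac{(2D)^{1/3}}d=o(1).\tag{3}$$
Therefore $\theta^1\in K_{H/5}$.

By Lemma 11, every later model lies in $K_{H/5}$. Such a model has $h_0\ge H/5$, so $\theta_0\le5\alpha$ and
$$\mathcal R\ge\big(1-(5\alpha)^L\big)^2\ge1-1/d .$$
The initial model has risk $1$. Lemma 9 gives $\hat{\mathcal R}(\theta^T)\to0$. ∎

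Just before the first average, every client still has $\Phi=H(1-n/\sqrt2)$. This is negative for $n\ge2$, as claimed in Remark 1.

### A.3 Proof of Corollary 4

With the same $u$, define
$$K'=\{V_u\le H/30,\ \ \Phi-V_u\ge H/10\}.$$

*Convexity.* The first condition defines a convex set, on which $\|\theta\|^2\le H/15$. Put $S=H/10+\frac12\|\theta\|^2$ and $\psi=S^{-1/\kappa}$. The Hessian of $\psi$ is a positive multiple of $(1+1/\kappa)\theta\theta^\top-SI$, so $\psi$ is concave on this set. The second condition is
$$\theta_0\le\Big(\psi^{-\kappa}+(1+\tfrac1\kappa)\textstyle\sum_ju_j\theta_j^{-\kappa}\Big)^{-1/\kappa}.$$
Its right side is concave, so $K'$ is convex.

*Invariance.* A step multiplies $\theta_j$ by $1+\eta g_j\theta_j^\kappa$. On $K'$, both $\theta$ and $g$ are bounded, and $g_j^2\le2\hat{\mathcal R}_B$. For small $\eta$, the change in $h_j$ lies between $-\kappa\eta g_j$ and $-\kappa\eta g_j+C\eta^2g_j^2\theta_j^\kappa$. Hence, for some $\Gamma$ that is uniform on $K'$,
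$$V_u^{\rm new}\le V_u-(\eta-\Gamma\eta^2)\hat{\mathcal R}_B,\qquad \Phi^{\rm new}\ge\Phi-\Gamma\eta^2\hat{\mathcal R}_B .$$
If also $\eta\le1/(2\Gamma)$, each step preserves $K'$ and lowers $V_u$ by at least $\eta\hat{\mathcal R}_B/2$.

*Entry.* By Lemma 12 and (3), the gradient-flow iterate $\theta^1$ has $V_u=o(H)$ and $\Phi\ge H/5$. It is therefore interior to $K'$. Euler's method converges on finite time intervals, so the discrete first iterate also lies in $K'$ for small $\eta$. There are finitely many possible datasets, so $\eta_0$ can be chosen uniformly over them.

All later iterates have $\theta_0\le10\alpha$, which gives the risk bound. The decrease of $V_u$ makes their training losses summable. ∎

### A.4 Proof of Theorem 6

Condition on the block chosen by each sample. The blocks evolve separately. Each follows (1) on its own samples, slowed by the fraction of the local samples that belong to it. The risk is the mean of the three block risks.

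*(a)* With the stated probability, each block has at least $N/4$ samples, and blocks 1 and 2 satisfy the hypothesis of Lemma 10. Their risks are eventually at most $C\alpha$. In block 3 the test and training risks coincide, and they tend to zero by Lemma 9.

*(b)* It suffices to show that one block has risk $1-o(1)$. The two random events used below do not depend on $\alpha$, $\tau$ or $T$.

**Case 1: $\alpha<d_1^{-3}$ and $\tau\ge Cm^4H$.** If block 1 has no samples, it never moves. Otherwise, consider the clients that hold a block-1 sample. For the analysis only, pad each to $m$ samples with independent draws from $\mathcal P_{d_1}$.

Apply Lemma 13 to these padded clients in dimension $d_1$. It fails with probability at most $2/d_1$. The sign-pattern hypothesis, saturation and the identity $Zu=\mathbf1$ all survive removal of the padding.

Each of these clients trains block 1 for effective time at least $\tau/m$, so Lemma 12 applies. The other clients keep $h_0=H$. Since $\alpha\le1/(n^2d_1)$, inequality (3) holds in dimension $d_1$. By Lemma 11, block 1 has risk at least $1-1/d_1$ in every round.

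**Case 2: $\alpha\ge d_1^{-3}$.** If block 2 has no samples, it never moves. Otherwise, let $X$ be the matrix of its $d$ irrelevant features on its samples, after multiplication by the labels.

By Hoeffding's inequality, every entry of $XX^\top/d-I$ is at most $1/(2N)$ in absolute value, except with probability $2N^2e^{-d/(32N^2)}\le1/d_1$. On this event $XX^\top\succeq(d/2)I$. So $X\omega=\mathbf1$ has a solution with
$$\|\omega\|_2\le\beta:=\sqrt{2N/d}.$$
Since $N\le d_1$ and $d\ge d_1^{7L}$, we have $\beta\le d_1^{-3L}\le\alpha^L$.

Define $u$ by setting every coordinate of block 2 to $\alpha^L$, and then adding $|\omega_j|$ to the copy of feature $j$ that has the sign of $\omega_j$. Then $Zu=\mathbf1$.

At initialization, $\partial_jV_u=(\alpha^L-u_j)\alpha^{1-L}$. Strong convexity gives $\Delta_u\le\frac12\beta^2\alpha^{2-2L}$, and Lemma 9 preserves this bound. Both copies of the relevant feature therefore satisfy
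$$|\theta_j-\alpha|\le\beta\alpha^{1-L}\le\alpha$$
in every round. Hence $|w_0|\le L2^L\beta=o(1)$, and block 2 has risk $1-o(1)$ or more.

**Case 3: $\alpha<d_1^{-3}$ and $\tau<Cm^4H$.** By hypothesis, $T\le c/(\varepsilon m^4)$. While both parameters of block 3 have $h_j\ge H/2$, the residuals are at most $2$ in absolute value, so $|\dot h_j|\le2\kappa\varepsilon$.

Averaging does not reduce the minimum of $h_j$ over clients. The total decrease is thus at most $2\kappa\varepsilon T\tau$, which is less than $H/2$ for small $c$. Both parameters remain below $2\alpha$, and block 3 has risk $1-o(1)$. ∎

### A.5 Proof of Propositions 7 and 8

*Proof of Proposition 7.* Let $u$ consist of the positive and negative parts of $w^*$, and put $b=\|u\|_1\le3$. For $L=2$, use
$$V=\tfrac12\|\theta\|^2-\textstyle\sum_ju_j\log\theta_j .$$
This function is convex, is bounded below, has bounded sublevel sets, and satisfies $\dot V=-\hat{\mathcal R}_B$. The proof of Lemma 9 therefore shows that $V(\theta^T)$ is nonincreasing and $\hat{\mathcal R}\to0$.

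With $M=\|\theta^T\|^2$, monotonicity gives
$$M-b\log M\le1+b\log(2d).$$
Hence $\|w\|_1\le M\le C\log d$.

By Hoeffding's inequality, with probability at least $1-1/d$ the empirical and true second-moment matrices of $x$ differ entrywise by at most $C\sqrt{\log(d)/N}$. On this event,
$$\mathcal R\le\hat{\mathcal R}+C\|w-w^*\|_1^2\sqrt{\log(d)/N},$$
which proves the claim. ∎

*Proof of Proposition 8.* Since $V_u$ is convex in $h$, the proof of Lemma 9 applies to the new rule. So $\theta$ stays bounded and $\hat{\mathcal R}\to0$.

Training and averaging both keep $h$ in the affine space $H\mathbf1+\operatorname{range}(Z^\top)$. In this space, the values of $h$ for the two copies of a feature sum to $2H$. Thus $\theta$ is also bounded away from zero. Every limit point is an interpolating model whose $h$ lies in this space.

Any two such models satisfy $Z(v-v')=0$ and $h-h'\in\operatorname{range}(Z^\top)$. Hence
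$$\sum_j(h_j-h_j')(v_j-v_j')=0 .$$
Since $h_j$ is strictly decreasing in $v_j$, the two models coincide. Centralized training is the case $n=1$, so it has the same limit. ∎
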